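# Sharp Bounds for the Boundary Risk of Minimax Predictive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider predictive density estimation under Kullback-Leibler loss when a location parameter is bounded below. The best equivariant density and the Bayes density for the truncated uniform prior have the same risk at the boundary, and this risk can be arbitrarily large. We ask how small the boundary risk of a minimax procedure can be. If the density to be predicted is logconcave, then an explicit minimax procedure has boundary risk at most $1$, whatever the density of the observations. If the observation is real valued with a logconcave density, then the least boundary risk is at least $\log\{e/(e-1)\}$, less an explicit remainder which vanishes as the predicted variable becomes more informative. Both constants are sharp: we solve the problem exactly, for all sample sizes, in the exponential location and uniform scale models. Without a shape condition on the predicted density, no constant upper bound holds. A version of the upper bound is obtained for a nonnegative normal mean with unknown variance.

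*AMS 2000 subject classifications:* 62C20, 62C10, 62F15, 62F30.

*Key words and phrases:* constrained risk, Kullback-Leibler loss, location family, logconcavity, lower bound, minimaxity, predictive density, restricted parameter space.

## 1 Introduction

### 1.1 Preamble

Let $X\in\mathbb R^n$ and $Y\in\mathbb R^m$ be independent, with Lebesgue densities

$$X\sim f(x-\mu),\qquad Y\sim g(y-\mu),\qquad \mu\ge 0, \tag{1.1}$$

where the scalar $\mu$ is subtracted from each coordinate. Write $K(g_1,g_2)=\int g_1\log(g_1/g_2)$, with natural logarithms. A predictive density $\hat q(y|x)$ has risk

$$R(\mu,\hat q)=E_\mu K\big(g(\cdot-\mu),\hat q(\cdot|X)\big).$$

Let $\hat q^{BI}$ and $\hat q^U$ be the Bayes predictive densities for the uniform priors on $\mathbb R$ and on $[0,\infty)$. The first is best equivariant. Its constant risk $R_0$ is assumed finite throughout.

Kubokawa, Marchand, Strawderman and Turcotte (2013), hereafter KMST, showed that $R_0$ is the minimax risk for $\mu\ge0$ (their Theorem 3.1). They also showed that $\hat q^U$ dominates $\hat q^{BI}$ when the target is smooth and logconcave (their Theorem 3.2). At the boundary, however, $R(0,\hat q^U)=R_0$. For normal samples $R_0=\frac12\log(1+m/n)$, which is unbounded in the horizon $m$.

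The boundary typically represents the absence of an effect, so good performance there is desirable. We study the least boundary risk compatible with exact minimaxity,

$$B=\inf\Big\{R(0,\hat q):\ \sup_{\mu\ge0}R(\mu,\hat q)\le R_0\Big\}. \tag{1.2}$$

Two questions arise:

**(A)** Can $B$ be bounded independently of the model and of the horizon?

**(B)** How much boundary risk must every minimax procedure retain?

### 1.2 Outline of paper

Section 2 answers **(A)**. For logconcave targets and arbitrary $f$, we show that $B\le1$. In comparison, the improvements proposed by KMST have risk at least $R_0-1$ at every $\mu\geq 0$.

Section 3 treats **(B)** for a real valued observation. When its density is logconcave, we prove that $B\ge\log\{e/(e-1)\}\approx0.459$, up to a remainder which vanishes as $Y$ becomes more informative. For exponential location samples we obtain

$$B=\frac{m}{n+m}\Big(\frac{n}{n+m}\Big)^{n/m},$$

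together with the entire trade-off between boundary risk and maximum risk. We also find $B$ for uniform scale samples. These two solutions show that neither constant can be improved. A further example, with a target that is not logconcave, has $B$ arbitrarily close to an arbitrarily large $R_0$.

Section 4 extends the construction of Section 2 to a nonnegative normal mean with unknown variance.

### 1.3 Brief review of related findings

Minimax improvements for a lower bounded location go back to Katz (1961). In point estimation, large classes of them follow from the integral expression of risk difference (IERD) method of Kubokawa (1994); see Marchand and Strawderman (2005). For predictive densities with constraints, dominance results are given by Fourdrinier et al. (2011), KMST, Marchand and Sadeghkhani (2018), and L'Moudden and Marchand (2018). We know of no earlier lower bound on (1.2), and of no earlier upper bound which stays finite as $R_0\to\infty$.

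Minimizing one risk subject to a ceiling on the maximum risk is the restricted Bayes problem of Hodges and Lehmann (1952). We use their principle of seeking a prior which, apart from the favoured point, is carried by the points of maximum risk. Bickel (1983) studied a problem of this type for a normal mean, and Brown and Low (1996) gave a general constrained risk inequality. Priors with an atom followed by a gap also arise in sparse prediction (Mukherjee and Johnstone, 2015).

Two features of (1.2) should be noted. First, minimaxity is exact. The mixture $\alpha g+(1-\alpha)\hat q^{BI}$ with constant $\alpha$ has boundary risk at most $\log(1/\alpha)$, but the corresponding bound on its maximum risk is $R_0-\log(1-\alpha)$. Second, the restriction $\mu\ge0$ is essential. For an unrestricted univariate normal mean, $\hat q^{BI}$ is admissible (Brown, George and Xu, 2008), so no minimax procedure gains anything at any point.

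## 2 A general upper bound

Let $\Pi(d\theta|x)$ be the posterior under the uniform prior on $\mathbb R$, and put $\alpha(x)=\Pi(\theta\le0|x)$. The density $\hat q^U$ discards the mass $\alpha(x)$ and renormalizes. We move this mass to the boundary instead:

$$\hat q^P(y|x)=\int g\big(y-\max(\theta,0)\big)\,\Pi(d\theta|x)=\alpha(x)g(y)+\{1-\alpha(x)\}\hat q^U(y|x). \tag{2.1}$$

Projecting an unconstrained posterior is an idea used by Dunson and Neelon (2003). The weight $\alpha(x)$ is a one-sided $p$-value for $\mu=0$ (cf. Casella and Berger, 1987). We assume the following condition.

**(C)** For almost every $y$, the function $\theta\mapsto g(y-\theta)$ is logconcave.

This is condition (C1) of KMST without differentiability. It holds whenever $g$ is logconcave on $\mathbb R^m$.

**Theorem 2.1** *Assume* **(C)**. *Then, for every density $f$,*

$$R(\mu,\hat q^P)\le R_0\quad\text{for all }\mu\ge0,\qquad\text{and}\qquad R(0,\hat q^P)\le1 .$$

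*In particular, $B\le1$.*

**Proof.** Condition on the maximal invariants $(X_i-X_1)_i$ and $(Y_j-Y_1)_j$. Any mixture of translates of $g$ assigns the correct law to the second of these. The risks of $\hat q^P$ and $\hat q^{BI}$ are therefore averages of their risks in the conditional models for $(X_1,Y_1)$. So we may take $n=m=1$, with $g$ logconcave.

Let $F$ be the distribution function of $f$ and $\bar F=1-F$, so that $\alpha(x)=\bar F(x)$. Since $\hat q^P(y|x)\ge\bar F(x)g(y)$, and $\bar F(X)$ is uniform when $\mu=0$,

$$R(0,\hat q^P)\le-E_0\log\bar F(X)=1 .$$

For minimaxity, suppose first that $f$ has compact support and that $g$ is positive and continuously differentiable, with $g'/g$ bounded. As in the IERD argument of KMST, we move the boundary in from $-\infty$. Put

$$q_c(y|x)=\int g\big(y-\max(\theta,c)\big)f(x-\theta)\,d\theta,\qquad H(x,y)=-\frac{\bar F(x)g'(y)}{\hat q^P(y|x)} .$$

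Then $\partial_c\log q_c(y|x)=H(x-c,y-c)$. Also $q_0=\hat q^P$, and $q_c(\cdot|x)=\hat q^{BI}(\cdot|x)$ for all sufficiently negative $c$. The function $H$ is bounded and vanishes for large $x$. By Fubini's theorem,

$$R_0-R(\mu,\hat q^P)=\int_\mu^\infty E_\theta H\,d\theta=\int\bar F(x)\int\rho(y|x)\{-g'(y)\}\,dy\,dx, \tag{2.2}$$

where

$$\rho(y|x)=\frac{1}{\hat q^P(y|x)}\int_\mu^\infty f(x-\theta)g(y-\theta)\,d\theta .$$

By logconcavity, $g(y-\theta)/g(y-\mu)$ is nondecreasing in $y$ for $\theta\ge\mu$ and nonincreasing for $\theta\le\mu$. The last integral involves only translates of the first kind, and the rest of $\hat q^P$ only translates of the second. Hence $\rho$ is nondecreasing in $y$. If $y_0$ is a mode of $g$, then, since $\int g'=0$, the inner integral in (2.2) equals

$$\int\{\rho(y|x)-\rho(y_0|x)\}\{-g'(y)\}\,dy\ \ge\ 0 .$$

This proves minimaxity in the regular case.

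In general, let $P_j=\int_{-j}^jf$ and $f_j=f1_{[-j,j]}/P_j$. Let $g_j$ be the convolution of $g$ with the logistic density of scale $1/j$. Then $g_j$ is logconcave, positive and smooth, with $|g_j'|\le jg_j$. The regular case gives $R^{(j)}(\mu)\le R_0^{(j)}$, where these are the risks of the two procedures in the model $(f_j,g_j)$.

In that model, $\int g_j(y-\theta)f(x-\theta)d\theta$ is an equivariant procedure. Convolution does not increase $K$, so its risk is at most $R_0/P_j$. Thus $R_0^{(j)}\le R_0/P_j$.

For each $x$, the version of (2.1) for $(f_j,g_j)$ converges weakly to $\hat q^P(\cdot|x)$, and $g_j\to g$ weakly. Joint lower semicontinuity of $K$ and Fatou's lemma now give $R(\mu,\hat q^P)\le\liminf_jR^{(j)}(\mu)\le R_0$. ■

**Remark 2.1** We have $\hat q^U\le\hat q^{BI}/\{1-\alpha(X)\}$, and the same bound holds for the mixtures of $\hat q^U$ and $\hat q^{BI}$ in Section 3.2 of KMST. For $\mu\ge0$, $1-\alpha(X)$ is stochastically at least as large as a uniform variable. All these procedures therefore have risk at least $R_0-1$ at every $\mu\ge0$.

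**Remark 2.2** The mixing measure in (2.1) does not involve $g$. For future observations that are i.i.d. with a logconcave density, a single exchangeable forecast thus satisfies Theorem 2.1 at all horizons simultaneously.

## 3 Location and scale families: lower bounds and exact solutions

In this section $X$ is real valued, with density $f(x-\mu)$. We write $F$ for the distribution function of $f$, and $U$ for a variable with density $f$. The target $Y$ may be a vector.

Samples with a real valued equivariant sufficient statistic are included. Indeed, replacing $X$ by a sufficient statistic does not change $B$, by convexity of the loss. Nor does replacing $Y$ by one, by the chain rule for $K$. Scale families of positive variables with a lower bounded scale are included by taking logarithms.

### 3.1 A general lower bound

For $w>0$ and $t\ge0$, let $\hat q^\nu$ be the Bayes predictive density for the prior

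$$\nu(d\theta)=w\,\delta_0(d\theta)+1_{(t,\infty)}(\theta)\,d\theta . \tag{3.1}$$

The next lemma uses the method of Blyth (1951) to treat $\nu$ as if it were proper.

**Lemma 3.1** *Assume $EU^2<\infty$. If $R_0-R(\theta,\hat q^\nu)\le D(\theta)$ for almost all $\theta>t$, with $D$ integrable, then*

$$B\ \ge\ R(0,\hat q^\nu)-\frac1w\int_t^\infty D(\theta)\,d\theta .$$

**Proof.** Let $\nu_\varepsilon=e^{-\varepsilon\theta}\nu$ and $r_\varepsilon(\hat q)=\int R(\theta,\hat q)\,\nu_\varepsilon(d\theta)$. The difference $r_\varepsilon(\hat q^\nu)-\inf r_\varepsilon$ is the integral of $K(\hat q^{\nu_\varepsilon},\hat q^\nu)$ against the $\nu_\varepsilon$-marginal of $X$. Bounding this divergence by the divergence between the two posteriors, and using Jensen's inequality, we get

$$r_\varepsilon(\hat q^\nu)-\inf r_\varepsilon\le\int E_\theta\log\frac{e^{-\varepsilon\theta}}{\int e^{-\varepsilon\theta'}\nu(d\theta'|X)}\,\nu_\varepsilon(d\theta)\le\varepsilon\int\beta\,d\nu_\varepsilon . \tag{3.2}$$

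Here $\beta(\theta)=E_\theta\hat\theta(X)-\theta$ is the bias of the posterior mean $\hat\theta$ under $\nu$.

Put $\bar u(x)=E(U|U\le x)$, which increases to $EU$. Since $|\bar u|\le(EU^2/F)^{1/2}$, we have $E|\bar u(U)|<\infty$. Removing the atom can only raise the posterior mean, so $\hat\theta(x)\le x-\bar u(x-t)$ whenever $F(x-t)>0$. For $\theta>t$ this gives

$$\beta(\theta)\le EU-E\bar u(U+\theta-t),$$

and the right side is bounded and tends to $0$ as $\theta\to\infty$.

Also $\beta(0)<\infty$. To see this, choose $x_1$ with $F(x_1-t)>0$. For $x\ge x_1$ we have $\hat\theta(x)\le x-\bar u(x_1-t)$. For $x<x_1$ we have $f(x)\hat\theta(x)\le E(x-U)_+/w$, whose integral over $(-\infty,x_1)$ is finite. Hence the left side of (3.2) tends to $0$ with $\varepsilon$.

For a minimax $\hat q$, the inequality $r_\varepsilon(\hat q)\ge r_\varepsilon(\hat q^\nu)-o(1)$ yields

$$wR(0,\hat q)\ge wR(0,\hat q^\nu)-\int_t^\infty e^{-\varepsilon\theta}D(\theta)\,d\theta-o(1).$$

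Letting $\varepsilon\to0$ completes the proof. ■

Define

$$\Psi(w)=\frac1w\int\big\{(F+wf)\log(F+wf)-wf\log(wf)\big\}\,dx .$$

Let $T(Y)$ be any equivariant estimator of $\mu$, and put $s=E_0|T(Y)|$. A small $s$ means that $Y$ is highly informative. For an i.i.d. sample with finite variance, one may take $s=O(m^{-1/2})$.

**Theorem 3.1** *Assume $EU^2<\infty$ and $s<\infty$. Then, for every $w>0$ and with no shape condition on $g$,*

$$B\ \ge\ \Psi(w)-2\pi\sqrt{\frac{s}{3w}} .$$

**Proof.** Take $t=0$ in (3.1), and put

$$a_0=wf(x),\quad a_1=F(x),\quad A_0=wf(x)g(y),\quad A_1=\int_0^\infty f(x-\theta)g(y-\theta)\,d\theta .$$

Then $\hat q^\nu=(A_0+A_1)/(a_0+a_1)$, $g=A_0/a_0$ and $A_1\le\hat q^{BI}$. Consequently,

$$R(0,\hat q^\nu)=E_0\{\log(1+a_1/a_0)-\log(1+A_1/A_0)\},$$

$$R_0-R(\theta,\hat q^\nu)\le D(\theta):=E_\theta\{\log(1+A_0/A_1)-\log(1+a_0/a_1)-\log F(X)\}.$$

Let $J(a,b)=a\log(1+b/a)+b\log(1+a/b)$. For every $\tau\in(0,1)$,

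$$0\le J(a,b)\le-a\log\tau-b\log(1-\tau).$$

Choosing $\tau=e^{-|T(y)|/v}$ with $v>0$ gives

$$\iint J(A_0,A_1)\le\frac{ws}v-\int_{\mathbb R}\log(1-e^{-|z|/v})\,dz=\frac{ws}{v}+\frac{\pi^2v}3 .$$

The minimum over $v$ is $2\pi\sqrt{ws/3}$.

The same argument with $x$ in place of $T(y)$ shows that $\int J(a_0,a_1)<\infty$. Chebyshev's inequality gives $\int|F\log F|<\infty$. Each of the three terms of $D$ is therefore integrable on $(0,\infty)$, and Lemma 3.1 gives

$$wB\ge\int\{J(a_0,a_1)+F\log F\}\,dx-\iint J(A_0,A_1).$$

The first integral equals $w\Psi(w)$. ■

**Corollary 3.1** *Assume that $f$ is logconcave, and let $F(x_0)=1/e$. Then*

$$B\ \ge\ \log\frac e{e-1}-5\sqrt{s\,f(x_0)} .$$

**Proof.** Take $w=\bar F(x_0)/f(x_0)$. The remainder in Theorem 3.1 is then at most $5\sqrt{sf(x_0)}$. On $\{0<F<1\}$ put $z=F/(wf)$, so that

$$\Psi(w)=\int f\,\{J(1,z)+z\log F\}\,dx .$$

Both $F$ and $\bar F$ are logconcave. Hence $z$ is nondecreasing, with $z(x_0)=z_0:=1/(e-1)$. Likewise $z\bar F/F=\bar F/(wf)$ is nonincreasing, with value $1$ at $x_0$. On either side of $x_0$, it follows that $z(x)$ lies between $z_0$ and $F(x)/\bar F(x)$.

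The function $\zeta\mapsto J(1,\zeta)+\zeta\log F(x)$ is concave, with its maximum at $\zeta=F(x)/\bar F(x)$. Its value at $z(x)$ is thus at least its value at $z_0$. Since $\int f\log F=-1$,

$$\Psi(w)\ge J(1,z_0)-z_0=\log\frac e{e-1}. \qquad ■$$

For a fixed logconcave $f$, and any sequence of targets satisfying **(C)** with $s\to0$, we have thus shown that

$$\log\frac e{e-1}\ \le\ \liminf B\ \le\ \limsup B\ \le\ 1 . \tag{3.3}$$

Equivalently, the limit points of $e^{-B}$ lie in $[1/e,\,1-1/e]$, the interval familiar from the inequality of Grünbaum (1960).

**Example 3.1 (normal and gamma models)** As $m/n\to\infty$, the bounds (3.3) hold for normal samples with known variance. Here $\Psi(1.25)\approx0.87$ for the standard normal $f$, by numerical quadrature. At long horizons, therefore, no minimax procedure improves on $\hat q^P$ at the boundary by more than about $0.13$.

The logarithm of a gamma variable has a logconcave density. So (3.3) also holds for gamma models with a lower bounded scale, as the shape parameter of $Y$ tends to infinity.

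### 3.2 Exact solutions and sharpness

Write $N=n+m$ and $\psi(u)=e^u-1-u$.

We begin with exponential location samples, as in Example 3.2 of KMST. By sufficiency, we may take $X-\mu$ and $Y-\mu$ exponential with rates $n$ and $m$. Then $Z=\min(X,Y)$ is such that $Z-\mu$ is exponential with rate $N$. Direct integration gives

$$\hat q^{BI}(y|x)=\frac{nm}N\,e^{Nz-nx-my},\qquad R_0=\log\frac Nn,$$

and, for a prior $\nu$,

$$\frac{\hat q^\nu(y|x)}{\hat q^{BI}(y|x)}=\frac{h_N(z)}{h_n(x)},\qquad h_k(z)=k\int_{\theta\le z}e^{-k(z-\theta)}\nu(d\theta). \tag{3.4}$$

For $0\le\gamma<n$, set

$$t=\frac1m\log\frac{N-\gamma}{n-\gamma},\qquad C_\gamma=mt-\frac{\gamma m}{nN},$$

$$\nu_\gamma(d\theta)=\frac{e^{nt}}{n-\gamma}\,\delta_0(d\theta)+e^{-\gamma(\theta-t)}1_{(t,\infty)}(\theta)\,d\theta .$$

As $\gamma$ runs through $[0,n)$, $C_\gamma$ increases from $R_0$ to $\infty$. The following result therefore covers every feasible ceiling on the risk.

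**Theorem 3.2** *In the exponential location model, $\hat q^{\nu_\gamma}$ minimizes $R(0,\hat q)$ subject to $\sup_{\mu\ge0}R(\mu,\hat q)\le C_\gamma$. The minimum is $(m/N)(1-\gamma/n)e^{-nt}$. In particular,*

$$B=\frac mN\Big(\frac nN\Big)^{n/m},$$

*which tends to $1$ as $m/n\to\infty$. The minimax procedure attaining $B$ is unique up to null sets, and it is admissible.*

**Proof.** By the choice of $t$, the atom has mass $e^{kt}/(k-\gamma)$ for both $k=n$ and $k=N$. For these two values of $k$ and for $z\ge0$, (3.4) gives

$$\log h_k(z)=\log\frac k{k-\gamma}-\gamma(z-t)+(k-\gamma)(t-z)_+ .$$

If $Z-\mu$ is exponential with rate $k$, then $kE(t-Z)_+=\psi(-k(t-\mu)_+)$. Hence

$$R(\mu,\hat q^{\nu_\gamma})=C_\gamma-\Big(1-\frac\gamma N\Big)\psi\big(-N(t-\mu)_+\big)+\Big(1-\frac\gamma n\Big)\psi\big(-n(t-\mu)_+\big).$$

Since $\psi(-u)$ is nonnegative and increasing for $u\ge0$, this risk is at most $C_\gamma$, with equality for $\mu\ge t$. At $\mu=0$ it equals

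$$\Big(1-\frac\gamma n\Big)e^{-nt}-\Big(1-\frac\gamma N\Big)e^{-Nt}=\frac mN\Big(1-\frac\gamma n\Big)e^{-nt}.$$

For $\gamma>0$ the prior is finite. A procedure respecting the ceiling and having smaller boundary risk would then have smaller Bayes risk, which is impossible. For $\gamma=0$, optimality follows from Lemma 3.1 with $D=0$.

If two minimax procedures attain $B$, their average is minimax, so strict convexity of the loss forces them to agree $P_0$-almost surely. Since $P_\mu\ll P_0$ for all $\mu\ge0$, this proves uniqueness. Any dominating procedure would also be minimax and attain $B$, so admissibility follows. ■

For instance, when $m=n$ the boundary risk of $\hat q^U$ is $\log2$, while $B=1/4$.

We turn to samples from the uniform distribution on $(0,\sigma)$, with $\sigma\ge1$. Let $\mu=\log\sigma$, and let $X$ and $Y$ be the logarithms of the sample maxima. Then $\mu-X$ and $\mu-Y$ are exponential with rates $n$ and $m$, and again $R_0=\log(N/n)$.

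Put $\omega(u)=\{\exp(e^u)-1\}/(ue^u)$. The ratio $\omega(Nt)/\omega(nt)$ tends to $n/N$ as $t\to0$ and to $\infty$ as $t\to\infty$. We may therefore fix $t>0$ with $\omega(nt)=\omega(Nt)$.

**Theorem 3.3** *In the uniform scale model,*

$$B=\log\frac{1-\exp(-e^{Nt})}{1-\exp(-e^{nt})},$$

*attained by the Bayes predictive density for (3.1) with $w=t\,\omega(nt)$. Moreover, $B<\log\{e/(e-1)\}$, and $B$ tends to this constant as $m/n\to\infty$.*

**Proof.** The ratio formula in (3.4) now holds with $z=\max(x,y)$ and $h_k(z)=k\int_{\theta\ge z}e^{k(z-\theta)}\nu(d\theta)$. The choice of $t$ and $w$ gives, for $k=n$ and $k=N$,

$$1+kwe^{kt}=\exp(e^{kt}). \tag{3.5}$$

Hence $\log h_k(z)=-k(t-z)_++e^{kt}1\{z\le0\}$. If $\mu-Z$ is exponential with rate $k$, the expectation of $\log h_k(Z)$ is $\psi(k(t-\mu)_+)$. Therefore

$$R(\mu,\hat q^\nu)=R_0-\psi\big(N(t-\mu)_+\big)+\psi\big(n(t-\mu)_+\big)\le R_0,$$

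with equality for $\mu\ge t$. Lemma 3.1 with $D=0$ shows that $B=R(0,\hat q^\nu)$.

By (3.5), $\log(kw)=1+\psi(kt)+\log\{1-\exp(-e^{kt})\}$. Subtracting the cases $k=N$ and $k=n$ gives the formula for $B$, and the strict inequality follows from that formula. The limit follows from Corollary 3.1, with $s=1/m$ and $f(x_0)=n/e$. ■

In both models $f$ and $g$ are logconcave. So both constants in (3.3) are sharp, as is the constant in Theorem 2.1.

### 3.3 Failure of the upper bound without logconcavity

Condition **(C)** cannot be dropped from Theorem 2.1, even if $\hat q^P$ is replaced by another procedure and $1$ by another constant.

**Proposition 3.1** *Let $f$ be uniform on $(0,1)$. For every $C$ and every $\varepsilon>0$, there is a bounded, compactly supported density $g$ on $\mathbb R$ with $C<R_0<\infty$ and $B>R_0-\varepsilon$.*

**Proof.** Take integers $k,j,L\ge2$ and put $w=1/j$. Let $g=k/L$ on the intervals $[iw,\,iw+w/k]$, $0\le i<jL$, and $g=0$ elsewhere.

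Write $v=y-x$ and $Q_u(v)=g(v+u)$. Then $\hat q^{BI}$ equals $M(v)=\int_0^1Q_u(v)\,du$. This density vanishes outside $[-1,L]$ and equals $1/L$ on $I=[0,L-1]$. Thus

$$R_0=\int M\log\frac k{LM}=\Big(1-\frac1L\Big)\log k+r,\qquad0\le r\le\frac kL,$$

where $r$ is the contribution from outside $I$.

Use (3.1) with $t=0$. For $x>1$ we have $\hat q^\nu=M$. For $0<x<1$ we have $(w+x)\hat q^\nu=wQ_x+\int_0^xQ_u\,du$. Lemma 3.1, with $D(\theta)=R_0-R(\theta,\hat q^\nu)$, gives

$$w(R_0-B)\le\int_0^1(w+x)\,K\big(\hat q^\nu(\cdot|x),M\big)\,dx .$$

Write $K$ as the integral of $\kappa(a,b)=a\log(a/b)-a+b$. This function is nonnegative, convex in $a$, and at most $(a-b)^2/b$.

On $I$, periodicity gives $(w+x)|\hat q^\nu-M|\le kw/L$. So $I$ contributes at most $k^2w^2\log(1+1/w)$. By convexity, its complement contributes at most $(1+w)r$. Hence

$$R_0-B\le k^2w\log(1+1/w)+\frac{2k}{wL}.$$

It remains to choose $k$, then $j$, and then $L$ sufficiently large. ■

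## 4 A normal location-scale family

Let $X_1,\dots,X_n,Y_1,\dots,Y_m$ be i.i.d. $\mathcal N(\mu,\sigma^2)$, with $n\ge2$, $\mu\ge0$ and $\sigma>0$ unknown. Write $g_{\mu,\sigma}$ for the density of $Y$, and $S^2=\sum(x_i-\bar x)^2$. Let $\Pi(\cdot|x)$ now denote the posterior under $d\mu\,d\sigma/\sigma$ on $\mathbb R\times(0,\infty)$. Its predictive density $\hat q^{BI}$ remains minimax for $\mu\ge0$ (KMST, Theorem 4.3; see also Marchand and Strawderman, 2012).

At the boundary the scale must still be learnt. The benchmark is therefore the Bayes predictive density $\hat q^0$ for known $\mu=0$ and prior $d\sigma/\sigma$. Its constant risk $R_*$ is the minimax risk when $\mu=0$ is known (Liang and Barron, 2004).

Let $\mathcal H_k$ be the differential entropy of $\log\chi_k$. For a Bayes predictive density, $g_{\mu,\sigma}/\hat q$ is the ratio of the posterior densities at $(\mu,\sigma)$ after and before observing $Y$. Taking expected logarithms gives

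$$R_0=\tfrac12\log(N/n)+\mathcal H_{n-1}-\mathcal H_{N-1},\qquad R_*=\mathcal H_n-\mathcal H_N .$$

By Stirling's formula, $\mathcal H_{k-1}-\mathcal H_k\to0$. Thus $R_0-R_*=\frac12\log(N/n)+O(1)$ is unbounded in the horizon. We show that this excess becomes bounded for

$$\hat q^P(y|x)=\int g_{\max(\mu,0),\sigma}(y)\,\Pi(d\mu,d\sigma|x).$$

**Theorem 4.1** *For $n\ge2$ and $m\ge1$, the risk of $\hat q^P$ is at most $R_0$ for all $\mu\ge0$ and $\sigma>0$. Moreover, for all $\sigma>0$,*

$$R\big((0,\sigma),\hat q^P\big)\le R_*+1+\mathcal H_{n-1}-\mathcal H_n .$$

**Proof.** By scale equivariance, we may take the parameter to be $(\lambda,1)$ with $\lambda\ge0$.

*Step 1: an integral expression.* Define $q_c$ as $\hat q^P$ with $\max(\mu,c)$ in place of $\max(\mu,0)$. All negative powers of $\sigma$ are $\Pi$-integrable. Hence $q_c\to\hat q^{BI}$ pointwise as $c\to-\infty$, and $\partial_c\log q_c(y|x)=H(x-c,y-c)$, where

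$$H(x,y)=\frac{\sum_jy_j}{\hat q^P(y|x)}\int_{\mu<0}\sigma^{-2}g_{0,\sigma}(y)\,\Pi(d\mu,d\sigma|x).$$

The function $H$ is homogeneous of degree $-1$. Put

$$G_\lambda(y|x)=\int_{\mu>\lambda\sigma}g_{\mu,\sigma}(y)\,\Pi(d\mu,d\sigma|x),\qquad \rho=G_\lambda/\hat q^P\in[0,1].$$

Let $a(x)$ be the marginal density of $X$ under $d\mu\,d\sigma/\sigma$, multiplied by $1\{1\le S\le e\}$. Insert the factor $\int1\{1\le\sigma S\le e\}\,d\sigma/\sigma=1$, rescale the data by $\sigma$, and substitute $\mu=l\sigma$. For any nonnegative $\varphi$ homogeneous of degree $-1$, this gives

$$\int_\lambda^\infty E_{l,1}\varphi\,dl=\iint a(x)\,G_\lambda(y|x)\,\varphi(x,y)\,dy\,dx . \tag{4.1}$$

Provided $\int_0^\infty E_{l,1}|H|\,dl<\infty$, we obtain

$$R_0-R\big((\lambda,1),\hat q^P\big)=\int_\lambda^\infty E_{l,1}H\,dl=\int a(x)\int_{\mu<0}\sigma^{-2}E_{0,\sigma}\Big[\rho(Y|x)\sum_jY_j\Big]\Pi(d\mu,d\sigma|x)\,dx. \tag{4.2}$$

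*Step 2: integrability.* Apply (4.1) with $\lambda=0$ and $\varphi=|H|1\{\bar x>0\}$. Since $G_0\le\hat q^P$ and $E_{0,\sigma}|\sum Y_j|\le\sigma\sqrt m$, this part of the integral is at most $\sqrt m\int_{-\infty}^0\Phi(\sqrt n\,l)\,dl<\infty$.

For $\bar x\le0$, note that $|H|$ is at most $|\sum y_j|$ times the mean of $\sigma^{-2}$ under the density proportional to

$$\sigma^{-N}\exp\{-(S^2+|y|^2)/(2\sigma^2)\}\,\Phi(-\sqrt n\,\bar x/\sigma).$$

The last factor lies in $[\frac12,1]$, so $|H|\le2(N-1)\sqrt m\,(S^2+|y|^2)^{-1/2}$. Under $(l,1)$, the variable $S^2+|Y|^2$ is independent of $\bar X$ and stochastically at least $\chi^2_{N-1}$, with $N-1\ge2$. Hence $E_{l,1}[|H|;\bar X\le0]$ is at most a constant times $\Phi(-\sqrt n\,l)$, which is integrable.

*Step 3: the sign.* Fix $x$ and $|y|$, and let $v=(\sum x_i+\sum y_j)/(|x|^2+|y|^2)^{1/2}$. The difference $\hat q^P-G_0$ does not depend on $v$. Up to a factor free of $v$ and $\lambda$,

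$$G_\lambda=\int_\lambda^\infty e^{-Nl^2/2}\Lambda(lv)\,dl,\qquad\Lambda(z)=\int_0^\infty u^{N-2}e^{zu-u^2/2}\,du .$$

For $l>0$, $\partial_v\log\Lambda(lv)$ is the mean of the density on $r>0$ proportional to $r^{N-2}e^{vr-r^2/(2l^2)}$. This mean is positive and increases with $l$. (This is the classical monotone likelihood ratio property of noncentral $t$ laws; see Kruskal, 1954.)

Therefore $G_0$ and $G_\lambda/G_0$ are nondecreasing in $v$, and so is $\rho=(G_\lambda/G_0)(G_0/\hat q^P)$. Under $(0,\sigma)$, the sum $\sum Y_j$ is symmetric about zero given $|Y|$. The expectation in (4.2) is thus nonnegative, which proves the first assertion.

*Step 4: the boundary.* Let $\Pi_1(d\sigma|x)$ be the marginal of $\Pi$, under which $S/\sigma\sim\chi_{n-1}$. Let $\Pi_0$ denote the posterior for known $\mu=0$, so that $|x|/\sigma\sim\chi_n$ under $\Pi_0(\cdot|x)$. Put

$$\ell(\sigma,x)=\Phi(-\sqrt n\,\bar x/\sigma)\,\frac{d\Pi_1}{d\Pi_0}(\sigma|x),$$

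and note that $\ell(\sigma,x)=\ell(1,x/\sigma)$. Keeping only the part $\mu<0$ of $\hat q^P$ and using Jensen's inequality, we have

$$\log\frac{\hat q^P(y|x)}{\hat q^0(y|x)}\ge\int\log\ell(\sigma,x)\,\Pi_0(d\sigma|x,y).$$

Suppose $(X,Y)$ is standard normal and $\sigma'$ is drawn from $\Pi_0(\cdot|X,Y)$. Then $(X,Y)/\sigma'$ has a uniform direction and an independent $\chi_N$ length, so it is again standard normal. It follows that

$$R_*-R\big((0,1),\hat q^P\big)\ge E_{0,1}\log\ell(1,X)=-1-\mathcal H_{n-1}+\mathcal H_n . \qquad ■$$

## 5 Concluding remarks

The tie between $\hat q^U$ and $\hat q^{BI}$ at the boundary is not forced by minimaxity. Under the shape condition of KMST, a minimax procedure can have boundary risk at most $1$, and no smaller constant is valid in general. For a real valued observation with a logconcave density, at least $\log\{e/(e-1)\}$ remains in the limit of long horizons.

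Several problems are left open. We have not found the exact value of $B$, or of its limit, in the normal model. With unknown variance, we have not determined the least possible excess over $R_*$. It would also be of interest to know whether projecting the posterior preserves minimaxity under the order restrictions of Section 4.3 of KMST.
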